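# Learning pattern languages using queries in a single loop

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pattern is a nonempty string of constants and variables, and it generates the strings that arise when its variables are replaced by nonempty constant strings. Fix $k\ge 1$ and an alphabet of at least two constants, and let $k\mu\Pi$ consist of the patterns in which no variable occurs more than $k$ times. Matsumoto and Shinohara showed that every $\pi\in k\mu\Pi$ can be exactly identified from one positive example $w$ with at most $|w|^{k+1}+|\pi|^k$ membership queries, in $O(|w|^{k+2})$ time. We give a short, complete proof for all $k$ at once. The learner is one recursive procedure with a single loop, and its analysis needs one lemma, whose proof takes two sentences. It asks at most $|w|^{k+1}+1$ queries. If the loop runs in a suitable order, it also asks at most $2|\pi||w|^k$ queries.

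## 1 Introduction

We consider the exact identification of the pattern languages of Angluin [1] by membership queries [2]. Such queries alone are not enough for efficient learning, since a pattern without variables generates just one string, which the learner would have to guess. Marron and Ko [5] and Marron [4] studied learners that receive positive examples before they ask their queries.

In this setting, Matsumoto and Shinohara [6] proved that one positive example $w$ suffices for any target $\pi_*$ in which each variable occurs at most $k$ times, for a fixed $k$. Their main theorem [6, Theorem 3] gives the bounds of $|w|^{k+1}+|\pi_*|^k$ queries and $O(|w|^{k+2})$ time. Their learner has two phases. In the first, a procedure *FindShortest* repeatedly calls a procedure *Shrink*, which deletes symbols from $w$, until a shortest positive example is reached. The second phase changes symbols of that example in order to locate the variables. The procedures are described for $k=1$, and the extension to larger $k$ is stated without details. For $k=1$, Matsumoto, Uchida, Shoudai, Suzuki and Miyahara [7] later reduced the number of queries to $O(|w|)$.

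In Section 3, we prove the main theorem of [6] with one rule in place of these procedures. The learner visits the sets of at most $k$ positions, supersets before subsets. *If a set can be deleted, the learner starts again from the shorter string. If it can be changed, the learner writes a new variable on it.* It never checks whether a variable has been placed correctly, because every wrong guess is later discarded or overwritten. One observation justifies both halves of the rule, and the case $k=1$ needs no separate treatment.

The two tests, deleting and changing symbols, are taken from [6], as is the idea of descending to a shortest example. The fact that the shortest strings of a pattern language reveal the pattern position by position goes back to Angluin [1], and it underlies the algorithm of Lange and Wiehagen [3]. The argument of [6] is already elementary, and our simplification concerns its structure rather than these basic ideas. What we add is the single loop with overwriting, a full proof for every $k$, and the sharper query counts. The proofs use no result from the literature.

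In Section 4, which is not needed for the main theorem, we show that visiting the sets from left to right bounds the number of queries by $2|\pi_*||w|^k$.

## 2 Preliminaries

Let $\Sigma$ be a finite set of at least two *constants*, and let $X$ be an infinite set of *variables* disjoint from $\Sigma$. A *pattern* is a nonempty string over $\Sigma\cup X$. We fix an integer $k\ge1$, and write $k\mu\Pi$ for the set of patterns in which no variable occurs more than $k$ times.

A *substitution* is a homomorphism $\theta$ that fixes the constants and maps every variable to a string in $\Sigma^+$. The *language* $L(\pi)$ consists of the strings $\theta(\pi)$ for all substitutions $\theta$. Note that $|\theta(\pi)|\ge|\pi|$, with equality exactly when $\theta$ maps every variable of $\pi$ to a single symbol.

The learner knows $\Sigma$ and $k$, but not the target $\pi_*\in k\mu\Pi$. It receives a *positive example* $w\in L(\pi_*)$. It may ask *membership queries* "is $v\in L(\pi_*)$?" for $v\in\Sigma^*$, each at a cost of $|v|$ steps. It *exactly identifies* $\pi_*$ if it halts and outputs a pattern $\pi\in k\mu\Pi$ with $L(\pi)=L(\pi_*)$. As in [6], time is measured in the RAM model.

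A *small set* for a string $v\in\Sigma^+$ is a nonempty set $S\subseteq\{1,\dots,|v|\}$ with $|S|\le k$. Every small set can be written as $\{i_1,\dots,i_k\}$ with repetitions allowed, so there are at most $|v|^k$ of them. For each constant $a$, fix a constant $\bar a\ne a$. We define two strings:

- $v[-S]$ is $v$ with the symbols at the positions in $S$ deleted;
- $v[!S]$ is $v$ with each symbol $a$ at a position in $S$ changed to $\bar a$.

Finally, we reserve a separate variable $y_S$ for each set $S$.

## 3 Learning a pattern in $k\mu\Pi$ with a single loop

Fig. 1 shows the whole learner. Its loop must visit every set before the proper subsets of that set. For instance, it may visit the sets in order of decreasing size.

```
Procedure Learn(v)
Input:  a string v in L(π*).
Given:  a membership oracle for L(π*), where π* ∈ kμΠ.
Output: π*, up to renaming of variables.

  π := v;
  for each small set S for v, supersets before subsets, do
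      if v[−S] ∈ L(π*) then return Learn(v[−S]);
      if v[!S] ∈ L(π*) then write y_S at every position of π that is in S;
  return π;
```

Figure 1: Procedure *Learn*

**Lemma 1.** Let $\pi_*\in k\mu\Pi$ and $v=\theta(\pi_*)$. For a variable $x$ of $\pi_*$, let $S_x$ be the set of positions of $v$ at which the images of the occurrences of $x$ begin. Then $S_x$ is small and $v[!S_x]\in L(\pi_*)$. If $|\theta(x)|\ge2$, then also $v[-S_x]\in L(\pi_*)$.

*Proof.* The set $S_x$ has one element for each occurrence of $x$. Changing the first symbol $a$ of $\theta(x)$ to $\bar a$ gives a substitution that produces $v[!S_x]$, and if $|\theta(x)|\ge 2$, deleting that symbol gives one that produces $v[-S_x]$. ∎

Since $|\pi_*|\ge1$, the following theorem contains the main theorem of [6].

**Theorem 1.** Let $k\ge1$ be fixed. For every $\pi_*\in k\mu\Pi$ and every $w\in L(\pi_*)$, *Learn*$(w)$ exactly identifies $\pi_*$ in $O(|w|^{k+2})$ time with at most $|w|^{k+1}+1$ membership queries.

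*Proof.* Each recursive call receives a strictly shorter positive example, so there is a last call. Let $v=\theta(\pi_*)$ be its argument. No deletion succeeds in this call, so by Lemma 1, $\theta$ maps every variable of $\pi_*$ to a single symbol. Thus $|v|=|\pi_*|$, the string $v$ agrees with $\pi_*$ at the constants of $\pi_*$, and $S_x$ is the set of positions of $x$ in $\pi_*$.

Suppose that this call writes on a set $S$, so that $v[!S]=\theta'(\pi_*)$ for some $\theta'$. Since $|v[!S]|=|\pi_*|$, the substitution $\theta'$ also maps every variable of $\pi_*$ to a single symbol. As $S$ is the set of positions where $v$ and $v[!S]$ differ,
$$S=\bigcup_{x\,:\,\theta'(x)\neq\theta(x)}S_x .$$
Hence no constant of $\pi_*$ is overwritten. By Lemma 1, the call writes on every $S_x$. Any other set that is written on and meets $S_x$ must contain $S_x$, and so is visited earlier. The output is therefore $\pi_*$ with each variable $x$ renamed $y_{S_x}$.

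It remains to count. Put $m=|w|$. A call on a string of length $j$ itself asks at most $2j^k$ queries. Unless it is the last call, it asks at most $2j^k-1$, since it skips the second test for the set it deletes. By convexity, $j^k+(m+1-j)^k\le m^k+1$ for $1\le j\le m$. The calls have distinct lengths, so the total number of queries is at most
$$1+\sum_{j=1}^{m}(2j^k-1)\;=\;1+\sum_{j=1}^m\bigl(j^k+(m+1-j)^k-1\bigr)\;\le\;1+m^{k+1}.$$
The procedure does $O(m)$ work per query, which gives $O(m^{k+2})$ time. ∎

**Example 1.** Let $\Sigma=\{a,b\}$, $k=2$ and $\pi_*=x_1\,a\,x_2\,x_3\,x_1$, and suppose that the last call receives $v=baabb$. It writes on the sets $\{1,5\}$, $\{3,4\}$, $\{3\}$ and $\{4\}$. The set $\{3,4\}$ wrongly puts the same variable at positions 3 and 4, but the two singletons overwrite it. The output is $y_{\{1,5\}}\,a\,y_{\{3\}}\,y_{\{4\}}\,y_{\{1,5\}}$.

**Remark 1.** No learner can manage with only one of the two kinds of test. Take $w=aa$. The targets $x_1$ and $x_1x_2$ give the same answers on all strings of length 2, so changes alone do not suffice. The targets $aa$ and $x_1x_2$ give the same answers on all subsequences of $w$, so deletions alone do not suffice.

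## 4 Reducing the number of queries for long examples

When the example is much longer than the target, the same procedure can save queries through its choice of order. We say that the loop runs *from left to right* if it visits the small sets by increasing least element, and sets with the same least element by decreasing size. In this order every set precedes its proper subsets, so Theorem 1 applies.

**Theorem 2.** Let $k\ge1$ be fixed, and let the loop run from left to right. For every $\pi_*\in k\mu\Pi$ and every $w\in L(\pi_*)$, *Learn*$(w)$ exactly identifies $\pi_*$ in $O(|\pi_*||w|^{k+1})$ time with at most $2|\pi_*||w|^k$ membership queries.

*Proof.* Put $m=|w|$ and $n=|\pi_*|$. We claim that a call on $v=\theta(\pi_*)$ visits only sets whose least element is at most $n$. This is clear if $|v|=n$. Otherwise, let $i\le n$ be the first position of $\pi_*$ that holds a variable $x$ with $|\theta(x)|\ge2$. All earlier symbols of $\pi_*$ have images of length one, so $\min S_x=i$. By Lemma 1, the call leaves its loop at $S_x$ or earlier, which proves the claim.

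At most $nm^{k-1}$ small sets have their least element at most $n$, and each costs at most two queries. There are at most $m$ calls, and hence at most $2nm^k$ queries. As before, the work per query is $O(m)$. ∎

## 5 Conclusion

For every fixed $k\ge 1$ and every alphabet of at least two constants, we have shown that a procedure with a single loop identifies each pattern in $k\mu\Pi$ from one positive example and membership queries. Table 1 compares the bounds.

| | queries | time |
|---|---|---|
| Matsumoto and Shinohara [6, Theorem 3] | $m^{k+1}+n^k$ | $O(m^{k+2})$ |
| Theorem 1 | $m^{k+1}+1$ | $O(m^{k+2})$ |
| Theorem 2 (left-to-right order) | $2nm^k$ | $O(nm^{k+1})$ |

Table 1: Upper bounds for $k\mu\Pi$ with $k$ fixed, for an example of length $m$ and a target of length $n$.

We have not treated the further results of [6], on non-critical patterns and on learning without an initial example. For $k=1$, the linear query bound of [7] remains better than ours. It is natural to ask whether $O(m^k)$ queries suffice for a deterministic polynomial-time learner when $k\ge2$.
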